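# How Many Surrogate-Knapsack Cuts Are Needed for Zero-One and Multiple Choice Programming?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The surrogate-knapsack (S-K) cuts of Glover, Sherali and Lee define the first Chvátal-Gomory closure of a single knapsack constraint whose $n$ variables are divided into $m$ multiple choice sets. We prove that, for all $3\le m\le n$, the largest possible number of facets of this closure is $m^{\Theta(n)}$. The upper bound, $(2m+2)^{n+2}$, is independent of the weights. The lower bound uses large weights of polynomial encoding length. In particular, some ordinary zero-one knapsacks require $n^{(1/160-o(1))n}$ S-K cuts, with that many different knapsack multipliers and right-hand sides. Our construction stores the solutions of an arbitrary bounded integer program in the digits of one surrogate multiplier. It also shows that, with just three multiple choice sets, the closure can have extension complexity $2^{\Omega(n/\log n)}$ and separating an arbitrary point from it is NP-hard, although the integer hull has only $O(n^3)$ vertices.

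**Keywords:** surrogate-knapsack cuts, Chvátal-Gomory closure, generalized upper bounds, number of facets, extension complexity

## 1. Introduction

Let $N_1,\dots,N_m$ partition $N=\{1,\dots,n\}$ into nonempty multiple choice, or generalized upper bound (GUB), sets, and let

$$P\equiv\Big\{x\ge 0:\ \sum_{j\in N}a_jx_j\le a_0,\quad \sum_{j\in N_i}x_j\le 1\ \ \forall i\Big\},\tag{1}$$

where the data are rational and $0<a_j\le a_0$. The case $m=n$ is the relaxation of the zero-one knapsack. Glover, Sherali and Lee [9] combine these constraints with multipliers $u_0,\dots,u_m\ge0$ and round, which gives the *S-K cut*

$$\sum_{i=1}^m\sum_{j\in N_i}\lfloor u_0a_j+u_i\rfloor x_j\le\Big\lfloor u_0a_0+\sum_{i=1}^m u_i\Big\rfloor .\tag{2}$$

Their separation problems fix a right-hand side smaller than $n$ and search for good multipliers. No improvement of this search can do better than the *closure* $P'$, the set of points of $P$ that satisfy every cut (2). We ask how many cuts it takes to reach this limit. Let $F(m,n)$ denote the supremum of the number of facets of $P'$ over all instances (1).

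Earlier bounds depend on the weights. Bockmayr and Eisenbrand [2] proved that, in fixed dimension, the Chvátal-Gomory closure of a rational polyhedron has a number of facets polynomial in the encoding length. For knapsacks, the pseudo-polynomial separation algorithms of Park and Lee [13] and Maggiorano et al. [12] examine a finite list of values of $u_0$. With integer data, this kind of enumeration gives $O(2^n\sum_j a_j)$ facets. From below, cover inequalities can supply exponentially many facets, but never more than $2^n$. Superexponential counts are known for general zero-one polytopes [1, 3]. We know of no earlier superexponential example for $P'$, nor of an earlier proof that $F(m,n)$ is finite.

We prove that there is an absolute constant $\kappa>0$ such that

$$m^{\kappa n}\le F(m,n)\le(2m+2)^{n+2}\qquad\text{for all }3\le m\le n.\tag{3}$$

This determines $\log F(m,n)$ up to a constant factor. The condition $m\ge3$ is needed, since $F(2,n)\le 2n$. The lower bound is the main contribution. It implies that a complete separation scheme must be able to produce superexponentially many right-hand sides in the zero-one case.

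Section 2 proves the upper bound and shows that it fails for two knapsack constraints. Section 3 encodes an integer program in the multiplier $u_0$, and Section 4 builds the program to be encoded. Section 5 combines them to obtain the lower bound. Section 6 treats three GUB sets, and Section 7 offers closing comments.

## 2. An upper bound that is independent of the weights

For a rational polytope $Q$, the Chvátal-Gomory (CG) closure $Q'$ is defined by the cuts $cx\le\lfloor\max_Q cx\rfloor$ with $c$ integral. Finitely many of these cuts suffice [16, Section 23.1], and the operation commutes with unimodular affine maps.

By linear programming duality, $\max_P cx<c_0+1$ holds if and only if some $u\ge0$ satisfies

$$c_j\le u_0a_j+u_i\quad\forall j\in N_i,\ \forall i,\qquad u_0a_0+\sum_{i=1}^m u_i<c_0+1.\tag{4}$$

This remains true for weights of either sign when $a_0\ge 0$. Hence the closure $P'$ of Section 1 is the CG closure of $P$.

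The polytope $P'$ is full dimensional, because it contains $0$ and the unit vectors. Call a facet *trivial* if it is defined by a nonnegativity or GUB constraint. Every other facet is defined by an S-K cut, and any such cut has

$$0\le u_i<1\qquad\text{for } i=1,\dots,m.\tag{5}$$

Indeed, a cut with $u_i\ge1$ is the sum of the $i$th GUB constraint and another S-K cut, so that constraint would be tight on the facet. We now use Dirichlet's pigeonhole argument.

**Theorem 1.** *For every instance (1), $P'$ has at most $(2m+2)^{n+2}$ facets.*

**Proof:** For each nontrivial facet, select a defining S-K cut $cx\le c_0$ and its multipliers. Put $\eta_j=c_j-u_0a_j$ for $j=0,\dots,n$. By (5), $\eta_j\in(-1,1)$ for $j\in N$, and $\eta_0\in(-1,m)$. Cover these ranges by half-open intervals of length $1/(m+1)$. This gives $(2m+2)^n(m+1)^2$ cells.

Suppose that two selected cuts $(c,c_0)$ and $(\bar c,\bar c_0)$ fall in one cell, with $\bar u_0\ge u_0$. Every $x\in P$ has $\sum_jx_j\le m$, so

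$$(\bar c-c)x-(\bar c_0-c_0)=(\bar u_0-u_0)(ax-a_0)+\sum_{j\in N}(\bar\eta_j-\eta_j)x_j-(\bar\eta_0-\eta_0)<1 .$$

Thus $(\bar c-c)x\le\bar c_0-c_0$ is valid for $P'$. The cut $\bar cx\le\bar c_0$ is the sum of this inequality and $cx\le c_0$. Both summands are therefore tight on its facet, and the two facets coincide. Adding at most $n+m$ trivial facets to the number of cells completes the proof. □

It is suggested in [9, Remark 7] that several problem constraints be surrogated together. The next example, which borrows the Fibonacci device of Rubin [15], shows that no bound in terms of $n$ survives this step.

**Example 1.** Let $\varphi_1=\varphi_2=1,\varphi_3,\dots$ be the Fibonacci numbers. Put $q_1=\varphi_{2r+1}$, $q_2=\varphi_{2r+2}$ and $S=x_1+x_2+x_3$. In $[0,1]^5$, impose

$$S-1\le 2q_1y_1,\qquad S-1\le 2q_2y_2.$$

These are two knapsack constraints once $y$ is complemented. We show that the CG closure has at least $r$ facets.

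The CG cuts that are tight at the three unit vectors $x$, with $y=0$, generate a face of a normal cone of the closure. They are the inequalities $k(S-1)\le b_1y_1+b_2y_2$ with nonnegative integers $k,b_1,b_2$ satisfying $b_1/q_1+b_2/q_2>2k-1$. For $0\le i\le r$ we have $\varphi_{2i+1}/\varphi_{2i+2}\ge q_1/q_2$. Consequently, when $k\ge1$,

$$\varphi_{2i+2}b_1+\varphi_{2i+1}b_2\ \ge\ (2k-1)\varphi_{2i+2}q_1+1\ \ge\ k(\varphi_{2i+2}q_1+1).$$

The inequality between the outer terms also holds for $k=0$.

For $1\le i\le r$, the triple $(1,\,q_1-\varphi_{2i},\,\varphi_{2i+1})$ gives a cut, since $\varphi_{2i+1}/\varphi_{2i}>q_2/q_1$. By Cassini's identity, it satisfies the two independent inequalities numbered $i-1$ and $i$ with equality. These $r$ triples therefore span distinct extreme rays, and define distinct facets.

**Remark 1.** The same calculation for the single constraint $S-1\le2qy$ shows that $S-1\le(q+1)y$ defines a facet of its closure. Four variables thus give infinitely many different closures. Hence Theorem 1 cannot be obtained by first reducing the weights in the manner of Frank and Tardos [7].

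## 3. Encoding an integer program in the surrogate multiplier

Let $p\ge2$ be a power of two, let $d$ be a positive multiple of $p$, and let

$$\Lambda\equiv\{\lambda\in\mathbb Z^d:\ 0\le\lambda_j\le R_j\ \ \forall j,\quad A\lambda=b\},\qquad T\equiv\{\lambda \bmod p:\lambda\in\Lambda\},\tag{6}$$

where the data are integral, $R\ge0$, and $T\subseteq\{0,\dots,p-1\}^d$. We replace $A\lambda=b$ by one equivalent equation $\alpha\lambda=\beta$. To do so, multiply the rows by successive powers of an integer that exceeds every absolute residual on the box, and add them.

We will construct a knapsack in which certain cuts exist only when the digits of $u_0$, in a large base $K$, form a point of $\Lambda$. Encoding a problem in one multiplier is familiar from hardness proofs for Diophantine approximation [6, 11]. The additional task here is to prevent these cuts from being implied by others.

Take $K$ to be a sufficiently large multiple of $8p$. In this section, the constants in $O(\cdot)$ are independent of $K$ and polynomial in $d$, $\|R\|_\infty$, $\|\alpha\|_\infty$ and $|\beta|$. A value of $K$ with polynomial encoding length therefore suffices. We first use signed weights $w$, with capacity

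$$w_0=1-\gamma-K^{-2},\qquad\text{where }\gamma=\frac1{8p}.$$

There are three kinds of items, arranged in $p+1$ GUB sets.

*The switch.* One item $s$ has weight $1-\gamma$ and lies in set $p+1$.

*Windows.* A window $[l,r]$ consists of an item of weight $r$ in set 1 and an item of weight $-l$ in set 2. With $R_{d+1}=0$ and $\omega=\sum_{j=1}^d\alpha_jK^{j-1}-\beta/K$, we use the windows

$$I_j=\Big[K^j-\frac{R_{j+1}+1/2}{K},\ K^j+\frac1{2K}\Big]\quad(0\le j\le d),\qquad I_*=\Big[\omega-\frac1{3K},\ \omega+\frac1{3K}\Big].$$

*Readers.* A reader $U$ with vector $g\in\mathbb Z^d$ consists of two items $U^+$ and $U^-$ in the same set, of weights $w(g)$ and $-w(g)$, where

$$w(g)=\frac1p\Big(\sum_{j=1}^d g_jK^j+\frac14\Big).$$

Split $\{1,\dots,d\}$ into blocks of $p$ consecutive indices. Let $H$ be the block diagonal matrix whose blocks are the symmetric Sylvester-Hadamard matrix of order $p$. The blocks have entries $\pm1$, and $H^2=pI$. If $j$ is the $i$th index of its block, we create the following four readers.

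| Reader | $X_j$ | $Y_j$ | $\bar Y_j$ | $Z_j$ |
|---|---|---|---|---|
| Vector $g$ | $e_j$ | $He_j$ | $He_j$ | $pe_j$ |
| GUB set | $i$ | $i$ | $p+1$ | $p+1$ |

This makes $10d+5$ items. To reach any larger $n$, add items with distinct rational weights in $(0,1/(4K))$ to set 1. To reach any $m$ with $p+1\le m\le n$, refine the partition arbitrarily. Let $Q$ be the resulting polytope (1), with $(w,w_0)$ in place of $(a,a_0)$.

We will need two lists of zero-one points. A *window point* selects the two items of a window. The $6d$ *relation points* select, for an index $j$ and a sign $\epsilon$, one of the sets

$$\{\bar Y_j^{-\epsilon}\}\cup\{X_k^{\epsilon H_{jk}}\}_k,\qquad\{\bar Y_j^{-\epsilon},\,Y_j^{\epsilon}\},\qquad\{Z_j^{-\epsilon}\}\cup\{Y_k^{\epsilon H_{jk}}\}_k,\tag{7}$$

where $k$ runs over the block of $j$.

Each of these points uses at most one item per GUB set. A window point has weight $O(1/K)$. In a relation point the signed vectors $g$ cancel, so the weight is at most $(p+1)/(4p)$. Since $w_0>7/8$, all these points lie in $Q$, and hence in $Q'$.

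Let $C=\{c: cx\le0\ \forall x\in Q'\}$ be the normal cone of $Q'$ at $0$. It is generated by the integral vectors $c$ with $\max_Qcx<1$, which we call *generators*. Every generator has $c_s\le1$, because $e_s/2\in Q$. Let $C_1$ be the face of $C$ on which $cx=0$ for all window points $x$. Finally, for $\lambda\in\mathbb Z^d$, define $y=y(\lambda)\in\mathbb Z^d$ by $y_j=Ky_{j-1}+\lambda_j$, starting from $y_0=1$.

**Lemma 2.** *(a) If $c\in C_1$ is a generator with $c_s=1$, then there is a $\lambda\in\Lambda$ such that every reader $U$, with vector $g$, satisfies*

$$c(U^+)\le\lfloor gy/p\rfloor,\qquad c(U^-)\le-\lfloor gy/p\rfloor-1,\qquad\text{where } y=y(\lambda).\tag{8}$$

*(b) For each $\lambda\in\Lambda$, some generator $c\in C_1$ has $c_s=1$ and satisfies all of (8) with equality.*

**Proof:** (a) Take multipliers as in (4), with $c_0=0$. Write $u$ for $u_0$, and $u_*$ for the multiplier of the set that contains $s$. Since $c_s=1$, we have $u_*\ge1-u(1-\gamma)$. The last inequality in (4) then shows that the other GUB multipliers sum to less than $uK^{-2}$, and that $0<u<8/7$.

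No window item shares a set with $s$. The two coefficients of a window $[l,r]$ are $\nu$ and $-\nu$ for some integer $\nu$, and so (4) gives

$$u(l-K^{-2})\le \nu\le u(r+K^{-2}).\tag{9}$$

Denote this integer by $y_j$ for $I_j$, and by $y_*$ for $I_*$. For $I_0$, (9) gives $0<y_0<2$. Therefore $y_0=1$ and $u=1+O(1/K)$.

Put $\theta_j=uK^j-y_j$. Then (9) yields

$$-\tfrac12-O(1/K)\le K\theta_j\le R_{j+1}+\tfrac12+O(1/K)\qquad(0\le j\le d).$$

In particular $\theta_j=O(1/K)$. The integer $\lambda_j\equiv y_j-Ky_{j-1}$ equals $K\theta_{j-1}-\theta_j$. It follows that $0\le\lambda_j\le R_j$ and $\theta_{j-1}=\lambda_j/K+O(K^{-2})$. Hence

$$u\omega=\sum_j\alpha_jy_{j-1}+\frac{\alpha\lambda-\beta}{K}+O(K^{-2}).\tag{10}$$

By (9) for $I_*$, the integer $K(\sum_j\alpha_jy_{j-1}-y_*)+(\alpha\lambda-\beta)$ has absolute value at most $1/3+O(1/K)$, and so is zero. Since $|\alpha\lambda-\beta|<K$, we obtain $\alpha\lambda=\beta$. Thus $\lambda\in\Lambda$.

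For a reader, $uw(g)=(gy+\frac14)/p+O(1/K)$. Writing $q=\lfloor gy/p\rfloor$, we get

$$q+2\gamma-O(1/K)\le uw(g)\le q+1-6\gamma+O(1/K).\tag{11}$$

Every GUB multiplier is at most $\gamma+O(1/K)$, as $u_*<1-uw_0$. So (4) and (11) give $c(U^+)<q+1$ and $c(U^-)<-q$, which is (8).

(b) Set $u=1+\sum_k\lambda_kK^{-k}$ and $u_*=1-u(1-\gamma)=\gamma+O(1/K)>0$. Set the other multipliers to zero, and let $c$ be the coefficient vector of (2). Then $c_s=1$, and $c$ is a generator because $uw_0+u_*=1-uK^{-2}$.

With $\lambda_{d+1}=0$, we have $uK^j-y_j=\lambda_{j+1}/K+O(K^{-2})$. Hence $y_j\in uI_j$, and (10) and (11) hold. By (10), $uI_*$ also contains an integer. Each scaled window $[ul,ur]$ thus contains an integer and has length less than one. This gives $\lfloor ur\rfloor+\lfloor-ul\rfloor=0$, so $c\in C_1$. Equality in (8) follows from (11). □

**Theorem 3.** *Let $T$ be as in (6) and nonempty, let $n\ge10d+5$, and let $p+1\le m\le n$. There is an instance (1) with these values of $m$ and $n$ such that the cone generated by $\{1\}\times T$ is a linear image of a face of the normal cone of $P'$ at a zero-one vertex. Consequently, $P'$ has at least as many facets as $\mathrm{Conv}(T)$ has vertices.*

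**Proof:** For $c\in C$, let $\Phi(c)$ be the sum of the nonnegative numbers $-cx$ over the relation points $x$. Reversing $\epsilon$ in (7) exchanges the two items of each reader $U$. They therefore occur equally often, say $\mu_U\ge1$ times, and

$$\Phi(c)=-\sum_U\mu_U\big(c(U^+)+c(U^-)\big).$$

Let $\mu=\sum_U\mu_U$. Every generator in $C_1$ satisfies $\Phi(c)\ge\mu c_s$. This is clear if $c_s\le0$, and follows from (8) if $c_s=1$. Thus $C_2=\{c\in C_1:\Phi(c)=\mu c_s\}$ is a face of $C$. The generators in $C_2$ are exactly the generators in $C_1$ of the following two types.

(i) $c_s=0$, and $cx=0$ at all relation points.

(ii) $c_s=1$, and all of (8) holds with equality for some $\lambda\in\Lambda$.

Write $[U]=(c(U^+)-c(U^-))/2$, and define a linear map $\Psi$ by

$$\Psi_0(c)=c_s,\qquad\Psi_j(c)=[Z_j]-p[X_j]+\tfrac{p-1}{2}\,c_s\quad(1\le j\le d).$$

For type (i), subtract the equations $cx=0$ that belong to the two signs in (7). In vector form, this gives $[\bar Y]=H[X]$, $[\bar Y]=[Y]$ and $[Z]=H[Y]$. Hence $[Z]=p[X]$ and $\Psi(c)=0$.

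For type (ii), $[Z_j]=y_j+\frac12$ and $[X_j]=\lfloor y_j/p\rfloor+\frac12$. So $\Psi_j(c)=y_j\bmod p=\lambda_j\bmod p$, because $p$ divides $K$. By Lemma 2(b), every $\lambda\in\Lambda$ occurs. Therefore $\Psi(C_2)$ is the cone generated by $\{1\}\times T$.

It remains to make the weights positive. Within each GUB set they are distinct and nonzero. To see this, note that the fractional part of $K$ times the weight is $1/2$ for the windows $I_j$, is $1/3$ for $I_*$, lies in $(0,1/4)$ for the added items, and is zero otherwise. Modulo one, the items $U^+$, $U^-$ and $s$ have weights $2\gamma$, $-2\gamma$ and $-\gamma$. Among items of one kind, different indices $j$ or vectors $g$ give different weights for large $K$.

In each set that contains a negative weight, eliminate the variable of least weight in favor of the slack of the GUB constraint. This unimodular affine substitution preserves the form of the GUB and nonnegativity constraints, and makes all weights positive.

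Each new variable equals one at some feasible zero-one point. For a slack, use the old origin. For window and reader items, use window and relation points. An added item is feasible alone, and $s$ is feasible together with the negative item of $I_0$. Hence $0<a_j\le a_0$, and we have an instance (1).

Finally, $P'$ is full dimensional, so the extreme rays of its normal cones correspond to distinct facets. Passing to a face, and then to a linear image, cannot increase the number of rays needed to generate a cone. □

## 4. A small system with factorially many vertices

Theorem 3 spends ten items on each integer variable, whatever its range. To exploit this, we seek a system (6) with $O(p)$ variables for which $\mathrm{Conv}(T)$ has $p^{\Omega(p)}$ vertices. Binary variables cannot achieve this. Instead, we let the same $p$ variables describe a whole chain of faces of a cyclic polytope, one face at each scale. The nonnegative polynomials used below are those behind Gale's evenness condition [8].

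Let $M$ be a large integer. In this section, the constants in $O(\cdot)$ depend only on $p$. For $\xi\in\mathbb R^p$, put $S_j(\xi)=\sum_{k=1}^pk^j\xi_k$. Consider the system

$$M^{j+1}S_j(\xi)=\chi_j+Mt_j+M^2v_{j-1}+M^3z_j,\qquad j=0,\dots,p+1,\tag{12}$$

where $\chi_j=1$ for $j<p$ and $\chi_j=0$ otherwise. The unknowns are the following nonnegative integers:

- $p!\,M^p\xi_k$, for $1\le k\le p$;
- $t_j<p^2$ and $v_j<p^4$, for $1\le j\le p$;
- $z_j$, for $3\le j\le p+1$.

Terms $t_j,v_j,z_j$ with other indices are zero. The equation for $j=0$ bounds $\xi$, and hence the whole system is bounded.

Write each $t_j$ with two base-$p$ digits and each $v_j$ with four, and add one variable fixed at zero. Then (12) takes the form (6) with $d=8p$. The digits are unchanged by reduction modulo $p$. The set $V$ of all $(t,v)$ that occur in solutions is therefore a linear image of $T$.

**Theorem 4.** *For sufficiently large $M$, the polytope $\mathrm{Conv}(V)$, and hence $\mathrm{Conv}(T)$, has at least $(p/2)!$ vertices.*

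**Proof:** Arrange the pairs $(1,2),(3,4),\dots,(p-1,p)$ in any order, and let $\pi_1,\dots,\pi_p$ be the resulting sequence. We construct a solution for each of these $(p/2)!$ sequences, and then show that it gives a vertex.

*Step 1 (A solution).* Let $\delta^\ell\in\mathbb R^p$ be the vector of divided difference weights on $\pi_1,\dots,\pi_\ell$. Its entry at $\pi_i$ is $1/\prod_{k\le\ell,\,k\ne i}(\pi_i-\pi_k)$ for $i\le\ell$, and is zero for $i>\ell$. The denominators divide $p!$. The classical formula for divided differences of powers states that

$$S_j(\delta^\ell)=h_{j-\ell+1}(\pi_1,\dots,\pi_\ell).$$

Here $h_i$ is the sum of all monomials of degree $i$, with $h_0=1$ and $h_i=0$ for $i<0$. Put

$$\xi=\sum_{\ell=1}^pM^{-\ell}\delta^\ell,\qquad t_\ell=h_1(\pi_1,\dots,\pi_\ell),\qquad v_\ell=h_2(\pi_1,\dots,\pi_\ell).$$

Then (12) holds with nonnegative integers $z_j$, which collect the terms with $\ell\le j-2$. Also $t_\ell\le p(p+1)/2<p^2$ and $v_\ell\le t_\ell^2<p^4$. Finally,

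$$\xi_{\pi_\ell}=M^{-\ell}\Big(\prod_{k<\ell}(\pi_\ell-\pi_k)^{-1}+O(1/M)\Big)>0.\tag{13}$$

The sign is correct because each earlier pair contributes a positive factor, and for even $\ell$ the remaining factor is one.

*Step 2 (Comparison with other solutions).* Let $(\xi',t',v',z')$ be any solution, and let $\Delta$ denote its difference from the solution of Step 1. Let $1\le \ell\le p$, and suppose that $\Delta t_k=\Delta v_k=0$ for all $k<\ell$. We prove two claims by induction on $\ell$.

(a) $\Delta\xi=O(M^{-\ell})$.

(b) $(\Delta t_\ell,\Delta v_\ell)$ lies in a pointed cone that depends only on $\pi$ and $\ell$.

For $\ell=1$, (a) holds because $\xi$ and $\xi'$ are nonnegative with sum $1/M$. Assume (a) for $\ell$. For $j\le\ell+1$, (12) gives $M^3\Delta z_j=O(M^2)$, so the integer $\Delta z_j$ vanishes. Therefore

$$S_j(\Delta\xi)=0\ \ (j<\ell),\qquad S_\ell(\Delta\xi)=M^{-\ell}\Delta t_\ell,\qquad S_{\ell+1}(\Delta\xi)=M^{-\ell}\Delta v_\ell+O(M^{-\ell-1}).\tag{14}$$

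Let $f(\tau)=\prod_{k\le\ell}(\tau-\pi_k)$, and define

$$(G_1,G_2)=\begin{cases}\big(f,\ \tau f\big)&\text{if $\ell$ is even,}\\ \big((\tau-\pi_\ell)f,\ (\tau-\pi_\ell-1)f\big)&\text{if $\ell$ is odd.}\end{cases}$$

Both polynomials have integer coefficients and degree at most $\ell+1$. They are nonnegative on $\{1,\dots,p\}$ and vanish at $\pi_1,\dots,\pi_\ell$. At the remaining points, $G_1\ge1$.

Let $G$ be either of them, and let $G^{[i]}$ denote its coefficient of $\tau^i$. By (13), $\sum_kG(k)\xi_k=O(M^{-\ell-1})$. Together with (14), this gives

$$0\le\sum_kG(k)\xi'_k=M^{-\ell}\big(G^{[\ell]}\Delta t_\ell+G^{[\ell+1]}\Delta v_\ell\big)+O(M^{-\ell-1}).\tag{15}$$

The expression in parentheses is an integer, and so it is nonnegative. The two pairs $(G^{[\ell]},G^{[\ell+1]})$ are $(1,0)$ and $(-t_\ell,1)$ for even $\ell$. For odd $\ell$, they are $(-t_\ell-\pi_\ell,1)$ and $(-t_\ell-\pi_\ell-1,1)$. In both cases they are linearly independent, which proves (b).

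Now suppose that $\Delta t_\ell=\Delta v_\ell=0$ as well. By (15) for $G_1$, and by (13), $\Delta\xi_k=O(M^{-\ell-1})$ for $k\notin\{\pi_1,\dots,\pi_\ell\}$. The first $\ell$ equations in (14) form a nonsingular Vandermonde system for the other $\ell$ entries, which thus obey the same bound. This proves (a) for $\ell+1$.

*Step 3 (Extremality).* Write $(t,v)$ as a convex combination of points of $V$ with positive weights. If all these points agree with $(t,v)$ at indices below $\ell$, then by (b) their differences at index $\ell$ lie in a pointed cone. The differences average to zero, so they all vanish. By induction, every point in the combination equals $(t,v)$, which is therefore a vertex. Different sequences $\pi$ give different vertices, because $t$ lists their partial sums. □

**Remark 2.** The coefficients of $G$, its values on $\{1,\dots,p\}$, and the entries of the Vandermonde matrices and their inverses all have encoding length $O(p\log p)$, with an absolute constant. The estimates do not accumulate over the induction, because (a) is used only to show that $\Delta z_j=0$. Hence $M$ can be given an encoding length polynomial in $p$.

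## 5. The number of surrogate-knapsack cuts

We can now complete the proof of (3).

**Theorem 5.** *There is a constant $\kappa>0$ such that $F(m,n)\ge m^{\kappa n}$ for all $3\le m\le n$. Moreover,*

$$F(m,n)\ge m^{(1/160-o(1))\,n}\qquad\text{as } m\to\infty,\tag{16}$$

*uniformly in $n\ge m$. These bounds are attained by instances whose encoding length is polynomial in $n$.*

**Proof:** Let $p$ be a power of two with $2\le p\le m-1$, and suppose that $B=\lfloor(n-5)/(80p)\rfloor\ge1$. Take $B$ independent copies of (12), so that $d=8pB$ and $10d+5\le n$. The polytope $\mathrm{Conv}(T)$ is now a product of $B$ polytopes, whose vertex counts multiply. Theorems 3 and 4 give

$$F(m,n)\ge\big((p/2)!\big)^B .$$

For large $m$, choose $p$ with $m/(2\log m)<p\le m/\log m$. Then $B=(1-o(1))\,n/(80p)$ and $\log((p/2)!)=(1-o(1))(p/2)\log m$. This proves (16), and hence the first assertion for all $m$ above some constant.

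For the remaining $m\ge3$ and $n\ge25$, apply Theorem 3 with $p=2$, $d=2\lfloor(n-5)/20\rfloor$ and $\Lambda=\{0,1\}^d$. This gives $F(m,n)\ge2^d$, which suffices because $m$ is bounded. The finitely many cases with $n<25$ follow from $F(m,n)\ge2$ by decreasing $\kappa$. The claim on the encoding length follows from Remark 2 and the choice of $K$. □

The strengthening in [9, Remark 9] changes which coefficients are rounded up while keeping $u_0$ fixed. The separation problems SEP0 and SEP1 of [9] vary the multipliers while keeping the right-hand side fixed. We next bound what each of these operations can reach.

**Corollary 6.** *In any instance (1), the S-K cuts with a given $u_0$ define at most $2^n$ nontrivial facets of $P'$. Those with a given right-hand side define at most $2^n(n(m+1)+1)$. Hence, for the instances of (16), every list of S-K cuts that reduces $P$ to $P'$ uses at least $m^{(1/160-o(1))n}$ different values of $u_0$, and at least that many different right-hand sides.*

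**Proof:** By (5), each coefficient $c_j$ is either $\lfloor u_0a_j\rfloor$ or $\lfloor u_0a_j\rfloor+1$. The vector $c$ determines the facet, which proves the first bound.

If the right-hand side is $c_0$, then $c_0-m<u_0a_0<c_0+1$. Since $a_j\le a_0$, each $u_0a_j$ ranges over an open interval of length at most $m+1$. As $u_0$ increases, the vector $(\lfloor u_0a_j\rfloor)_j$ therefore changes at most $n(m+1)$ times. This proves the second bound. Both bounds are $m^{o(n)}$ as $m\to\infty$, and the constraints of $P$ account for at most $n+m+1$ facets. □

**Remark 3.** Problems SEP0 and SEP1 use right-hand sides below $n$, and the strengthening of [9, Remark 9] yields S-K cuts with the same right-hand side. Suppose that these problems are solved exactly, for every point and every choice of variables. In the zero-one case, the resulting cuts define only $O(n^32^n)$ facets of $P'$. On our instances, this is a fraction $n^{-\Omega(n)}$ of all its facets.

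## 6. Three multiple choice sets

**Remark 4.** When $m=2$, the feasible zero-one points are the stable sets of a graph whose complement is bipartite. This graph is perfect, so nonnegativity and maximal clique inequalities describe the integer hull [4]. A clique sum is less than two throughout $P$, so these inequalities are valid for $P'$. A maximal clique is either $N_2$ or is determined by its lightest item in $N_1$. Hence $P'$ is the integer hull, and $F(2,n)\le2n$.

When $m=3$, the integer hull has at most $(n+1)^3$ vertices. It therefore has a polynomial-size extended formulation, and can be separated in polynomial time. We now show that $P'$ behaves very differently.

Let $\mathrm{xc}$ denote the least number of inequalities in an extended formulation. Lower bounds on $\mathrm{xc}$ are known for the integer hull of a zero-one knapsack [10, 14, 17], and CG separation is NP-hard for general polyhedra [5]. We also recall work of J. Kim and K. Lee on separation with an unrestricted number of GUB sets. The point of the next result is that three sets suffice.

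**Corollary 7.** *Consider instances (1) with $m=3$.*

*(a) There is a family of such instances with $\mathrm{xc}(P')\ge2^{\Omega(n/\log n)}$.*

*(b) With the data encoded in binary, it is NP-hard to decide whether a given point of $P$, not necessarily a vertex, violates an S-K cut.*

**Proof:** (a) Suppose that $P'$ has an extended formulation with $r$ inequalities, and translate the vertex of Theorem 3 to the origin. A vector $c$ lies in the normal cone exactly when the dual of maximizing $cx$ over this formulation has a feasible solution of value zero. This describes the cone by equations and $r$ sign constraints. Taking a face, a linear image and a hyperplane section adds no inequalities. Thus $\mathrm{xc}(\mathrm{Conv}(T))\le\mathrm{xc}(P')$.

Göös, Jain and Watson [10, Theorem 1 and the sentence following it] construct bounded-degree graphs on $k$ nodes whose stable set polytopes have extension complexity $2^{\Omega(k/\log k)}$. Let $\Lambda$ have a binary variable for each node and edge, with $\lambda_i+\lambda_j+\lambda_{ij}=1$ for each edge $ij$. Pad $d$ to be even, and take $p=2$. Then $T=\Lambda$, its convex hull projects onto the stable set polytope, and $n=10d+5=O(k)$.

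(b) Given a subset sum instance, let $\Lambda=\{\lambda\in\{0,1\}^d:\alpha\lambda=\beta\}$, with $d$ padded to be even. Construct $Q$ with $p=2$, $m=3$ and $n=10d+5$, which takes polynomial time. Let $x^1,\dots,x^h$ be the window points, and put

$$\hat x=\frac1{2h}\sum_{k=1}^hx^k+\frac1{6h}\,e_s\in Q .$$

Let $cx\le c_0$ be any CG cut of $Q$. Then $c_0\ge0$ and $cx^k\le c_0$. Also $c_s\le2c_0+1$, since $e_s/2\in Q$.

If $c_0\ge1$, then $c\hat x\le c_0/2+3c_0/(6h)\le c_0$, and the cut is satisfied. If $c_0=0$, then $c\hat x>0$ exactly when $c_s=1$ and $cx^k=0$ for all $k$. By Lemma 2, such a cut exists if and only if $\Lambda\ne\emptyset$. The substitution in the proof of Theorem 3, which does not require $\Lambda\neq\emptyset$, converts $Q$ and $\hat x$ to the form (1). □

## 7. Conclusion

For one knapsack constraint with $m\ge3$ multiple choice sets, $m^{\Theta(n)}$ S-K cuts are always sufficient, and sometimes necessary, to obtain the full strength of the family. In the zero-one case, the superexponential growth comes from the single multiplier $u_0$, since the bound multipliers contribute a factor of at most $2^n$.

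These are worst-case results about exact descriptions, and the superexponential examples necessarily have large weights. They are consistent with the good performance reported in [9] for a few well-chosen cuts. We have not determined the constant in the exponent. For zero-one knapsacks, $\log F(n,n)/(n\log n)$ lies asymptotically between $1/160$ and $1$, and closing this gap remains open.
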